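\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[text={6.5in,8.75in},centering]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\real}[1]{{\mathbb R}^{#1}}
\newcommand{\cor}{\mathrm{cor}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zl}{z^{\mathrm L}}
\newcommand{\zr}{z^{\mathrm R}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}

\title{A sharp threshold for the convergence of\\ Wold's PLS path algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial least squares (PLS) path estimates are defined as the limit of an iteration due to Wold. For more than two constructs it has been an open question whether its original reflexive version, Mode A with centroid weights, converges. We show that it need not, and we find exactly how much departure from the reflexive model it tolerates. Under that model certain tetrad ratios of the indicator correlations equal 1. If the correlations have coherent signs and no such ratio exceeds 9 then, on every path diagram, there is exactly one positive solution and the algorithm converges to it. The constant 9 is best possible. Under any larger bound the algorithm fails to converge on an open set of correlation matrices, and computing an approximate positive solution by any method is PPAD-hard. For factorial weights the threshold lies between 2.61 and 2.78.
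\end{abstract}

\section{Introduction}\label{sec:intro}

A PLS path analysis replaces each latent construct by a weighted sum of its indicators, and then estimates the paths from these composites. The weights are not defined through a likelihood or a loss function. They are whatever the iteration of \citet{Wold1982} converges to. Much of the dispute between the critics and the defenders of the method concerns the merits of these weights \citep{Henseler2014,Ronkko2016}.

\citet{CookForzani2020} called for the dispute to be conducted with theory, and supplied some for a reflexive diagram with two constructs. They observed that the covariance matrix between the two blocks of indicators has rank one, related PLS to envelopes, and took up the questions of what the weights achieve and whether they are optimal. With two constructs Wold's iteration is the power method for a singular vector, so its limit is well understood. Most diagrams in applications have more constructs, and then a prior question arises. We need to know whether the limit exists, and whether it depends on the starting values or on the order of the updates.

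Our answer is stated in terms of the rank-one structure emphasized by Cook and Forzani. We measure the departure of a correlation matrix $S$ from that structure by its largest tetrad ratio $T(S)$, which equals 1 under the reflexive model and can be read off before any weights are computed. For correlations with coherent signs there is a sharp transition at $T(S)=9$. Up to that value the PLS estimates are well defined and easy to compute, whatever the diagram. Immediately beyond it the algorithm can oscillate forever, the solution need not be unique, and finding a solution is as hard as finding a Nash equilibrium.

\subsection{Earlier work on convergence}

Wold's algorithm has two modes. Mode A is the one prescribed for reflexive blocks, and it is our subject. Convergence with one or two constructs was established by \citet{Lyttkens1975}. For larger diagrams it has mostly been an empirical observation \citep{Tenenhaus2005}. \citet{Dijkstra1981} showed that the probability of convergence tends to one with the sample size, provided that the model is correct and the number of indicators is fixed. \citet{Hanafi2007} proved that sequential updating in Mode B increases a criterion, and \citet{Tenenhaus2011} obtained the same property for a modified Mode A, in which the weights have unit length. The modification changes the estimates. For Mode A itself, \citet{Kramer2007} showed that the defining equations are not in general the stationary equations of a smooth criterion. Recent high-dimensional studies of PLS concern two blocks \citep{Mergny2025,Leger2025}.

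The closest work is that of \citet{Henseler2010}, who found six numerical cases in which Mode A fails to converge. They use the factorial and path weighting schemes, which were added to the method by \citet{Lohmoller1989}. For Wold's own centroid scheme we know of neither an earlier proof nor an earlier counterexample.

Our arguments use three existing ideas. Convergence is proved with the contraction theorem of \citet{Birkhoff1957} and \citet{Hopf1963}, which has been applied in a similar way to matrix scaling \citep{Franklin1989} and to maps that are homogeneous in each block \citep{Gautier2019}. Wold's map lacks that homogeneity, which is the reason it has a finite threshold. The counterexamples use the principle that weakly coupled systems near a pitchfork bifurcation reduce to a network of cubic units \citep{Hoppensteadt1997}. Hardness is obtained by reduction from the Pure-Circuit problem of \citet{Deligkas2022}.

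\subsection{Outline}

The model, the algorithm and the tetrad ratio are defined in Section~\ref{setup}. Section~\ref{sec:example} gives a counterexample with five indicators that can be checked by hand. Convergence up to the threshold is stated in Section~\ref{sec:conv}, and failure beyond it in Section~\ref{sec:beyond}. In Section~\ref{sec:env} we relate instability to envelopes, and in Section~\ref{sec:claims} we return to some claims made in the debate. Proofs are in the appendices.

\section{The reflexive model and Wold's algorithm}\label{setup}

Consider a path diagram with constructs $\xi_1,\ldots,\xi_m$ of unit variance. We write $j\sim k$, and call $j$ and $k$ adjacent, if $\xi_j$ and $\xi_k$ are joined by an arrow. Every construct is adjacent to at least one other. Construct $\xi_j$ has a block $X_j\in\real{p_j}$ of standardized indicators, and $p=\sum_jp_j$. The reflexive model is
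\begin{equation}\label{model}
X_j=\beta_j\xi_j+\epsilon_j,\qquad j=1,\ldots,m,
\end{equation}
where the error vectors are independent of each other and of the constructs. Errors in the same block may be correlated. For $j\neq k$ the correlation matrix of $X_j$ with $X_k$ is then $\cor(\xi_j,\xi_k)\beta_j\beta_k^T$.

The algorithm does not require (\ref{model}). Its input is a sample or population correlation matrix $S=(s_{ab})$, possibly singular, with blocks $S_{jk}$. Its state is a list $w=(w_1,\ldots,w_m)$ of weight vectors, always normalized so that $w_j^TS_{jj}w_j=1$. The correlation between two composites is $r_{jk}=w_j^TS_{jk}w_k$. An \emph{update} of block $j$ is
\begin{equation}\label{update}
w_j\leftarrow\frac{g_j}{(g_j^TS_{jj}g_j)^{1/2}},\qquad g_j=g_j(w)=\sum_{k\sim j}e_{jk}S_{jk}w_k ,
\end{equation}
where $e_{jk}=\sign(r_{jk})$ in the \emph{centroid scheme} and $e_{jk}=r_{jk}$ in the \emph{factorial scheme}.

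A \emph{sweep} is a finite sequence of updates, some of which may be simultaneous, that includes every block. In \emph{Wold's order} a sweep updates blocks $1,\ldots,m$ in turn, and in \emph{Lohm\"oller's order} it updates all of them at once. The customary start gives equal weights to the indicators within each block. A \emph{solution} is a state that no update changes, and a state is \emph{positive} if all of its weights are.

\begin{definition}\label{def:T}
The matrix $S$ is coherent if every $S_{jj}$ has nonnegative entries and, for each $j\sim k$, the entries of $S_{jk}$ are either all positive or all negative. Its tetrad ratio is then
\[
T(S)=\max\frac{s_{ab}\,s_{a'b'}}{s_{ab'}\,s_{a'b}},
\]
where $a$ and $a'$ range over indicators in a common block, and $b$ and $b'$ over indicators in the blocks adjacent to it. We put $\tau=(\sqrt{T(S)}-1)/(\sqrt{T(S)}+1)$.
\end{definition}

Coherence is what one expects of a questionnaire once reverse-worded items have been recoded, and it allows negative paths. A coherent population matrix that follows (\ref{model}) has $T(S)=1$. Larger values arise from sampling error and from misspecification.

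We compare positive vectors by Hilbert's projective metric,
\[
d(u,v)=\max_{a,b}\log\frac{u_av_b}{v_au_b}.
\]
Thus $d(u,v)\le\delta$ means that the relative weight of any two indicators differs between $u$ and $v$ by a factor of at most $e^{\delta}$. For coherent $S$, a \emph{$\delta$-solution} is a positive state with $d(w_j,g_j(w))\le\delta$ for all $j$.

\section{An example with three constructs}\label{sec:example}

Take the mediation diagram $\xi_1\to\xi_2\to\xi_3$ with two, two and one indicators, and let
\begin{equation}\label{five}
S=\left(\begin{array}{rr|rr|r}
1&-.98&.16&-.12&0\\
-.98&1&0&.04&0\\ \hline
.16&0&1&0&.12\\
-.12&.04&0&1&.40\\ \hline
0&0&.12&.40&1
\end{array}\right).
\end{equation}
Run the centroid scheme in Wold's order from equal weights. All the signs $e_{jk}$ encountered are positive, and $w_3=1$ throughout. The first sweep gives $w_1=(5,5)^T$ and then
\[
g_2=(.80,-.40)^T+(.12,.40)^T=(.92,0)^T .
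\]
The second sweep gives $w_1=(1,0)^T$ and then
\[
g_2=(.16,-.12)^T+(.12,.40)^T=(.28,.28)^T .
\]
Block 2 is back at equal weights, so the third sweep repeats the first. The estimated correlation between the first two constructs is $0.80$ after an odd number of sweeps and $0.03$ after an even number.

\begin{prop}\label{prop:example}
The matrix (\ref{five}) is positive definite and the cycle is attracting. For every correlation matrix in a neighborhood of (\ref{five}), the centroid scheme in Wold's order, started from equal weights, fails to converge.
\end{prop}

The two-construct theorem therefore does not extend to three constructs without some condition on the data. The matrix (\ref{five}) is not coherent, so it is natural to ask whether coherence is enough. The answer depends on $T(S)$.

\section{Convergence}\label{sec:conv}

Let $\kappa=2\tau$ for the centroid scheme and $\kappa=\tau(4+\tau)$ for the factorial scheme. The condition $\kappa\le1$ is then equivalent to
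\begin{equation}\label{threshold}
T(S)\le9\quad\text{(centroid)},\qquad T(S)\le\frac{3+\sqrt5}{2}\approx2.618\quad\text{(factorial)}.
\end{equation}

\begin{theorem}\label{thm:conv}
Every coherent $S$ has a positive solution $w^*$. If (\ref{threshold}) holds, there is no other positive solution, and the algorithm converges to $w^*$ from every positive start, with updates in any order. After $s\ge1$ sweeps,
\[
\max_jd(w_j,w_j^*)\le\kappa^{s-1}\log T(S).
\]
Moreover, the left side tends to zero as $s\to\infty$ uniformly over all diagrams, positive starts and coherent matrices that satisfy (\ref{threshold}), including those with $\kappa=1$.
\end{theorem}

Neither the number of constructs nor the number of indicators enters the bound, and no model is assumed. For instance, the centroid scheme converges for any coherent $S$ whose correlations between adjacent blocks lie between $0.2$ and $0.6$ in absolute value.

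The constant can be understood as follows. Multiplication by the cross-correlations contracts Hilbert's metric by the factor $\tau$. The neighbors of a block are normalized separately, however, and a perturbation can raise the scale of one neighbor while lowering the scale of another. This can double the distance. The two effects balance at $\tau=1/2$, which is $T(S)=9$.

Since (\ref{threshold}) involves only individual correlations, a sample inherits it from the population even when $p$ is much larger than the sample size.

\begin{Cor}\label{cor:sample}
Let $S$ be the sample correlation matrix of $n$ independent normal observations from (\ref{model}), with positive loadings. Suppose that the population correlations within blocks are at least $\rho>0$, and that those between adjacent blocks are at least $\rho$ in absolute value. There is an absolute constant $C$ with the following property. If $0<\alpha<1$ and
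\[
\zeta=C\rho^{-1}\{\log(p/\alpha)/n\}^{1/2}\le1/2,
\]
then with probability at least $1-\alpha$ the matrix $S$ is coherent, $T(S)\le e^{4\zeta}<9$, and the centroid scheme converges from every positive start to weights with $\max_jd(w_j^*,\beta_j)\le2\zeta$.
\end{Cor}

\section{Beyond the threshold}\label{sec:beyond}

The next theorem shows that the constant 9 is a property of the PLS equations themselves, and not of our proof or of one way of solving them. Recall that PPAD is the complexity class that captures the computation of Brouwer fixed points and Nash equilibria \citep{Papadimitriou1994}. A polynomial-time algorithm for a PPAD-hard problem would give one for the entire class.

\begin{theorem}\label{thm:fail}
Let $T_0>9$ for the centroid scheme, or $T_0>25/9$ for the factorial scheme. Consider coherent, positive definite correlation matrices with $T(S)<T_0$.
\begin{enumerate}
\item[(a)] On a diagram with eight constructs there is a nonempty open set of such matrices for which the algorithm, started from equal weights, converges in neither Wold's nor Lohm\"oller's order.
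\item[(b)] On a diagram with four constructs there is such a matrix with more than one positive solution.
\item[(c)] There is a $\delta>0$, depending only on $T_0$ and the scheme, for which it is PPAD-hard to find a $\delta$-solution, given a diagram and such a matrix with rational entries. This holds even when the block sizes and the number of arrows at each construct are bounded.
\end{enumerate}
\end{theorem}

In (c) the weights need only be reported up to scale within each block.

All three parts come from one construction, which shows that just above the threshold the algorithm can be programmed. A \emph{cubic network with bound $K$} is a map $V:\real{N}\to\real{N}$ of the form
\[
V_i(z)=\sum_{l}A_{il}z_l+c_i-z_i^3,
\]
in which $|A_{il}|\le K$, $|c_i|\le K$, and each unit $i$ is linked to at most $K$ other units. Here $i\ne l$ are \emph{linked} if $A_{il}\neq0$ or $A_{li}\neq0$. The matrix $A$ need not be symmetric.

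\begin{prop}\label{prop:emul}
Fix a scheme, a number $T_0$ as in Theorem~\ref{thm:fail}, and $K\ge1$. Let $\eps$ be the reciprocal of a sufficiently large integer, and put $h=\eps^2/4$ for the centroid scheme and $h=5\eps^2/4$ for the factorial scheme.

For every cubic network $V$ on $\real{N}$ with bound $K$ there is a diagram with $2N$ left constructs followed by $2N$ right constructs, and a coherent positive definite correlation matrix $S$ with $T(S)<T_0$. There are also continuous functions $\zl,\zr\in\real{N}$ of the left and right weights respectively. In Wold's or Lohm\"oller's order they have the following properties.
\begin{enumerate}
\item[(i)] After two sweeps from equal weights, $\zl=O(\eps)$ and $\zr=O(\eps)$.
\item[(ii)] In every later sweep, if one side is updated from a value $z$ of the other side with $\|z\|_\infty\le2$, its new value is
\begin{equation}\label{euler}
z+h\{V(z)+O(\eps)\}.
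\end{equation}
\item[(iii)] At every $\eps^4$-solution, $\zl=O(1)$ and $V(\zl)=O(\eps)$.
\end{enumerate}
The $O$ terms are in the maximum norm. Their constants, and the required smallness of $\eps$, depend only on $K$ and $T_0$. The bound on $T(S)$ and properties (i)--(iii) persist if the correlations within blocks and between adjacent blocks are multiplied by factors between $e^{-\eps^4}$ and $e^{\eps^4}$. They do not involve the remaining correlations.
\end{prop}

In other words, the algorithm carries out Euler's method for the differential equation $\dot z=V(z)$.

In the construction each block has one indicator that carries nearly all of its correlation with other composites, and many indicators that together carry nearly all of its variance. The first kind interact symmetrically because $S$ is symmetric. The second kind act through the normalization in (\ref{update}), and their effect need not be reciprocated. Four blocks are combined into a unit whose response to a perturbation has slope almost exactly one, and weak couplings between the units then determine the dynamics.

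Every nonzero off-diagonal block of the constructed $S$ has rank one. Each adjacent pair of blocks therefore satisfies exactly the restriction that \citet{CookForzani2020} derive for two constructs. The failure cannot be seen by examining one path at a time.

\section{Envelopes}\label{sec:env}

The threshold describes the worst case, and typical data may be well behaved far beyond it. Envelopes help to explain why. At a solution, $S_{jj}w_j$ is the vector of correlations between the indicators and their composite, which PLS software reports as the loadings. Let $\theta_j$ be the angle between $w_j$ and $S_{jj}w_j$.

\begin{prop}\label{prop:env}
Let $S$ be coherent and let $w$ be a positive solution for the centroid scheme. If $\cos\theta_j>\tau$ for every $j$, then in Wold's or Lohm\"oller's order the algorithm converges to $w$ from all sufficiently close starts.
\end{prop}

We have $\theta_j=0$ exactly when $\spn(w_j)$ reduces $S_{jj}$. In a population that follows (\ref{model}), $w_j$ is proportional to $\beta_j$, so this says that the envelope of block $j$ \citep{CookHellandSu2013,CookForzani2020} has dimension one. A positive solution whose weight vectors all span reducing subspaces is thus locally attracting however large $T(S)$ is.

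Instability requires both a departure from rank one and a departure from one-dimensional envelopes. When $T(S)$ is near 9, some $\theta_j$ must be about $60$ degrees or more. In contrast, if every $\cos\theta_j$ exceeds $0.9$, the solution is locally attracting for all $T(S)\le361$.

\section{Claims and counterclaims}\label{sec:claims}

\paragraph{The algorithm always converges in practice.} Theorem~\ref{thm:conv} and Proposition~\ref{prop:env} give reasons for this experience, and the first turns it into a guarantee that can be checked on the data. It is not true without conditions. The failures occupy open sets, so a large sample from such a population reproduces them with probability close to one.

\paragraph{The algorithm optimizes something.} In Section~\ref{sec:example} a sweep exchanges two distinct states. Hence no function of the data and the weights can be strictly increased by every sweep that changes the weights. This holds for reliability, for explained variance and for any other proposed criterion, smooth or not.

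\paragraph{Non-convergence is a numerical nuisance.} One might hope to remove it by damping, by restarts or by Newton's method. Unless every problem in PPAD can be solved in polynomial time, Theorem~\ref{thm:fail}(c) rules out any efficient remedy that works for all coherent data under a bound larger than 9. A general remedy would have to change the equations, as the proposal of \citet{Tenenhaus2011} does.

\paragraph{The weighting scheme does not matter.} It matters for convergence. For any bound between $25/9$ and $9$ there are coherent data on which the factorial scheme fails, while the centroid scheme converges. The path weighting scheme, which takes $e_{jk}$ to be a multiple regression coefficient when $\xi_k$ is a predecessor of $\xi_j$ and $r_{jk}$ otherwise, fails on the matrix constructed for the factorial scheme. Indeed, if all arrows are drawn from left to right, the predecessors of each construct are uncorrelated and the two schemes coincide.

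\paragraph{PLS can be used in small samples.} For the existence and accuracy of the weights, Corollary~\ref{cor:sample} supports this claim: when the correlations are bounded away from zero, $n$ need only be large relative to $\log p$. This does not affect the difference between correlations of composites and correlations of constructs that \citet{CookForzani2020} describe.

\paragraph{What is left open.} For the factorial scheme we have located the threshold only between $(3+\sqrt5)/2$ and $25/9$. We have no convergence theorem for the path weighting scheme. The examples near the threshold have very large blocks, and the best constant for a given small block size may be larger than 9.

\appendix
\section{Hilbert's metric}\label{app:hilbert}

For $0\le\tau<1$ let $F_\tau(x)=\artanh(\tau\tanh x)$. This function is odd, and
\[
F_\tau'(x)=\frac{\tau}{1+(1-\tau^2)\sinh^2x}.
\]
Hence $F_\tau(x)<\tau x$ when $x>0$ and $\tau>0$, and
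\begin{equation}\label{taylor}
F_\tau(x)=\tau x-\tau(1-\tau^2)x^3/3+O(x^5).
\end{equation}
With $t=(1+\tau)/(1-\tau)$ we also have
\begin{equation}\label{ident}
\log\frac{te^{x}+e^{-x}}{te^{-x}+e^{x}}=2F_\tau(x).
\end{equation}
The following lemma is a form of the theorem of \citet{Birkhoff1957} and \citet{Hopf1963}. We include a proof because the case $\kappa=1$ needs the nonlinear bound.

\begin{lemma}\label{lem:birk}
Let $P$ be a matrix with positive entries such that $P_{ab}P_{a'b'}\le t^2P_{ab'}P_{a'b}$ for all indices, and let $\tau=(t-1)/(t+1)$. For positive vectors $v$ and $v'$,
\[
d(Pv,Pv')\le4F_\tau\{d(v,v')/4\}\le\min\{\tau\,d(v,v'),\ \log t^2\}.
\]
The same holds for $P^T$.
\end{lemma}

\begin{proof}
Put $T=t^2$ and $D=\exp d(v,v')$, and scale $v'$ so that $1\le v'_b/v_b\le D$. Fix two rows $a$ and $a'$. The ratio
\[
\frac{(Pv')_a\,(Pv)_{a'}}{(Pv)_a\,(Pv')_{a'}}
\]
is monotone in each $v'_b$. To bound it we may therefore suppose that $v'_b/v_b$ equals $D$ on a set $B$ and 1 elsewhere. If $B$ or its complement is empty, the ratio is 1. Otherwise let $o_a=\sum_{b\in B}P_{ab}v_b/\sum_{b\notin B}P_{ab}v_b$ and $o=o_{a'}$. Summing the hypothesis, weighted by $v_bv_{b'}$, over $b\in B$ and $b'\notin B$ gives $o_a\le To$. The ratio is then
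\[
\frac{1+Do_a}{1+o_a}\cdot\frac{1+o}{1+Do}\le\frac{(1+DTo)(1+o)}{(1+To)(1+Do)}=\frac{1+DT+u}{D+T+u},\qquad u=o^{-1}+DTo .
\]
Since $u\ge2\sqrt{DT}$ and $1+DT\ge D+T$, this is at most $(1+\sqrt{DT})^2/(\sqrt D+\sqrt T)^2$. By (\ref{ident}) the logarithm of this bound is $4F_\tau\{(\log D)/4\}$. The second inequality follows from $F_\tau(x)\le\min(\tau x,\artanh\tau)$. The hypothesis is unchanged by transposition.
\end{proof}

\section{Proofs for Sections \ref{sec:example}, \ref{sec:conv} and \ref{sec:env}}\label{app:proofs}

From now on $q=1$ denotes the centroid scheme and $q=2$ the factorial scheme. If $S$ is coherent and $w$ is positive, then $e_{jk}S_{jk}=|r_{jk}|^{q-1}|S_{jk}|$, with absolute values taken entrywise. In studying the updates we may therefore assume that adjacent blocks have positive correlations. Let $P_j$ be the matrix formed by placing the $S_{jk}$, $k\sim j$, side by side. It satisfies the hypothesis of Lemma~\ref{lem:birk} with $t^2=T(S)$.

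\begin{proof}[Proof of Proposition \ref{prop:example}]
The matrix $S_{11}$ has eigenvalues $.02$ and $1.98$, with eigenvectors $(1,1)^T$ and $(1,-1)^T$. The trace of $S_{21}S_{11}^{-1}S_{12}+S_{23}S_{32}$ is
\[
\frac{.032}{2(.02)}+\frac{.0512}{2(1.98)}+.1744<1 .
\]
The Schur complement of blocks 1 and 3 is thus positive definite, and so is $S$.

The correlations $r_{12}$ and $r_{23}$ are positive at the start and at every step of the cycle, so the signs $e_{jk}$ are locally constant. Write $w_2\propto(1,x)^T$. Near the cycle, a sweep first gives
\[
w_1=(4-3x,\ x)^T/v(x),\qquad v(x)=(16-31.84x+15.88x^2)^{1/2},
\]
and then replaces $x$ by
\[
\phi(x)=\frac{10x-12+10v(x)}{16-12x+3v(x)} .
\]
We have $v(1)=.2$, $v'(1)=-.2$, $v(0)=4$ and $v'(0)=-3.98$. Hence $\phi(1)=0$, $\phi(0)=1$, $\phi'(1)=40/23$ and $\phi'(0)=-5.86/28$. The product of the two derivatives is about $-0.364$.

It follows that $\phi\circ\phi$ maps a small closed interval $I$ centered at 1 into its interior, and that $\phi(I)$ is disjoint from $I$. These facts and the signs persist under small changes of $S$. The iterates from $x=1$ then alternate between two disjoint compact sets.
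\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Normalized states with nonnegative weights form a set homeomorphic to a product of simplices. The simultaneous update is continuous on this set and maps it to positive states. Brouwer's theorem gives a positive solution $w^*$.

Let $w$ and $w'$ be positive states, and put $\Delta=\max_kd(w_k,w'_k)$. Since $S_{kk}$ is nonnegative and both $w_k$ and $w'_k$ are normalized, neither exceeds the other in every coordinate. The numbers $\log(w'_{kb}/w_{kb})$ for block $k$ thus span an interval that contains 0 and has length at most $\Delta$. Consequently
\begin{equation}\label{thompson}
|\log(w'_{kb}/w_{kb})|\le\Delta\quad\text{for all $k$ and $b$.}
\end{equation}

Write $g_j(w)=P_jv$, where $v$ stacks the vectors $r_{jk}^{q-1}w_k$, $k\sim j$, and define $v'$ likewise. If $q=1$, (\ref{thompson}) gives $d(v,v')\le2\Delta$.

If $q=2$, Lemma~\ref{lem:birk} gives $d(P_j^Tw_j,P_j^Tw'_j)\le\tau\Delta$. The log ratios of the entries of $P_j^Tw'_j$ to those of $P_j^Tw_j$ therefore lie in some interval $[c,c+\tau\Delta]$. Now $r_{jk}$ is the inner product of $w_k$ with the corresponding part of $P_j^Tw_j$. Hence $\log(r'_{jk}/r_{jk})\in[c-\Delta,\,c+\tau\Delta+\Delta]$ for all $k\sim j$, and a second use of (\ref{thompson}) gives $d(v,v')\le(4+\tau)\Delta$.

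With $L=2$ or $L=4+\tau$ respectively, Lemma~\ref{lem:birk} now yields
\begin{equation}\label{contract}
d\{g_j(w),g_j(w')\}\le f(\Delta):=4F_\tau(L\Delta/4)\le\kappa\Delta .
\end{equation}

Suppose that $\kappa\le1$ and take $w'=w^*$. By (\ref{contract}) no update increases $\Delta$, and an updated block lies within $f(\Delta)$ of $w_j^*$. Since $f$ is nondecreasing, the distances $\Delta_s$ after successive sweeps satisfy $\Delta_{s+1}\le f(\Delta_s)$. Also $\Delta_1\le\log T(S)$ by Lemma~\ref{lem:birk}. This proves the displayed bound.

Finally, $f\le f_*$, where $f_*$ is the function $f$ for the value of $\tau$ at which $\kappa=1$. The function $f_*$ is continuous and increasing, and $f_*(\Delta)<\Delta$ for $\Delta>0$. Its iterates from $\log9$ therefore decrease to zero. This gives uniform convergence in $d$, and (\ref{thompson}) gives convergence of the weights themselves. Starting the algorithm at any other positive solution shows that it equals $w^*$.
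\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sample}]
Let $\sigma_{ab}$ denote the population correlations. Bernstein's inequality for normal sample variances and covariances gives absolute constants $C_1$ and $c_1$ such that $\Pr(|s_{ab}-\sigma_{ab}|>u)\le C_1\exp(-c_1nu^2)$ for $0<u\le1$. Take $u=\rho\zeta/2$ and sum over at most $p^2$ pairs. If $C$ is large enough then, with probability at least $1-\alpha$, all correlations within blocks and between adjacent blocks satisfy $e^{-\zeta}\le s_{ab}/\sigma_{ab}\le e^{\zeta}$.

On this event $S$ is coherent and $T(S)\le e^{4\zeta}\le e^2<9$, so Theorem~\ref{thm:conv} applies. Each column of $P_j$ is entrywise within a factor $e^{\zeta}$ of a positive multiple of $\beta_j$. The same is then true of any positive combination of the columns, and in particular of $w_j^*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:env}]
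Write $g_j(w)=\lambda_jw_j$ and $\ell_j=S_{jj}w_j$. The linearized update acts on a perturbation $\dot w$ by
\[
\dot w_j\leftarrow(I-w_j\ell_j^T)v_j,\qquad v_j=\lambda_j^{-1}\sum_{k\sim j}S_{jk}\dot w_k .
\]
Let $Q_j$ be the projection onto the orthogonal complement of $w_j$. Since $\ell_j^Tw_j=1$, the matrix $I-w_j\ell_j^T$ annihilates $w_j$, and $\|w_j\|\|\ell_j\|\cos\theta_j=1$. Therefore
\begin{equation}\label{oblique}
\|(I-w_j\ell_j^T)v_j\|^2=\|Q_jv_j\|^2+\|w_j\|^2(\ell_j^TQ_jv_j)^2\le\|Q_jv_j\|^2/\cos^2\theta_j .
\end{equation}

Index the individual weights by indicators. Draw $a$ from block $j$ and $b$ from the adjacent blocks with joint probability proportional to $w_as_{ab}w_b$. The unnormalized marginal mass of $a$ is $\lambda_jw_a^2$. With $\psi_b=\dot w_b/w_b$ we have $(v_j)_a/w_a=E(\psi_b\mid a)$.

By the infinitesimal form of Lemma~\ref{lem:birk} for $P_j$ and $P_j^T$, each of the operators $E(\cdot\mid a)$ and $E(\cdot\mid b)$ multiplies the length of the range of a function of the other index by at most $\tau$. The two operators are adjoint, and on functions with mean zero every eigenvalue of their composition is thus at most $\tau^2$. It follows that $\var\{E(\psi_b\mid a)\}\le\tau^2E(\psi_b^2)$. Multiplying by the total mass gives
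\[
\lambda_j\|Q_jv_j\|^2\le\tau^2\sum_{k\sim j}N_{jk}(\dot w_k),\qquad
N_{jk}(\dot w_k)=\sum_{b\text{ in block }k}(S_{kj}w_j)_b\,\dot w_b^2/w_b .
\]
Because $w$ is a solution, $\sum_{j\sim k}N_{jk}(\dot w_k)=\lambda_k\|\dot w_k\|^2$.

Let $U_s=\sum_j\lambda_j\|\dot w_j\|^2$ after $s$ linearized sweeps, and let $c=\max_j\tau^2/\cos^2\theta_j<1$. In either order, each value taken by $\dot w_k$ is used at most once by each adjacent block. Combining the last display with (\ref{oblique}) and summing over updates gives
\[
\sum_{s=1}^{s_0}U_s\le c\sum_{s=0}^{s_0}U_s\quad\text{for every }s_0 .
\]
Thus $U_s\to0$ for every initial perturbation. The derivative of a sweep at $w$ has spectral radius less than one, and so $w$ is locally attracting.
\end{proof}

\section{Proofs for Section \ref{sec:beyond}}\label{app:construct}

\begin{proof}[Proof of Proposition \ref{prop:emul}]
Put $\tau_*=1/(2q)$ and $t_*=(1+\tau_*)/(1-\tau_*)$, so that $t_*^2=9$ for $q=1$ and $t_*^2=25/9$ for $q=2$. Note that $h=(4q^2-1)\eps^2/12$. Let $\nu_i$ be the number of units linked to $i$, and set
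\[
M=\eps^{-4},\qquad\eta=\frac{3K(t_*+1)h}{2q},\qquad
\tau_i=\tau_*\Big\{1+h\Big(A_{ii}+\frac{3K\nu_i}{q}\Big)\Big\},\qquad t_i=\frac{1+\tau_i}{1-\tau_i}.
\]

\medskip\noindent\emph{Step 1: the correlation matrix.}
Each side has one block for every pair $(i,\sigma)$, with $1\le i\le N$ and $\sigma=\pm1$. A block $j$ labeled $(i,\sigma)$ is adjacent to a block $k$ labeled $(l,\sigma')$ if they are on opposite sides and $l$ is either equal or linked to $i$. For such a pair define
\[
\begin{array}{lll}
a_{jk}=t_i^{(1+\sigma\sigma')/2},&\quad\gamma_{jk}=e^{-\sigma\eps hc_i}\,t_i^{-\sigma\sigma'},&\quad\text{if }l=i,\\[4pt]
a_{jk}=\eta,&\quad\gamma_{jk}=e^{-\sigma\eps hc_i}\{1-\sigma\sigma'A_{il}/(3K)\},&\quad\text{if }l\ne i.
\end{array}
\]
Then $a_{jk}=a_{kj}$, and for small $\eps$ we have $a_{jk}\le4$ and $1/4\le\gamma_{jk}\le4$.

Every block has $1+M^3$ indicators, and any two indicators in the same block have correlation $1/2$. Let ${\bf 1}$ be the vector of $M^3$ ones, let $\omega=1/\{64(K+1)\}$, and put
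\[
u_{jk}=\begin{pmatrix}1\\ M^{-2}\gamma_{jk}{\bf 1}\end{pmatrix},\qquad
S_{jk}=\omega\,a_{jk}^{1/q}\,u_{jk}u_{kj}^T\quad(j\sim k).
\]
Non-adjacent blocks are uncorrelated. This $S$ is symmetric and coherent.

Since $\|u_{jk}\|^2\le2$ and each block has at most $2K+2$ neighbors, the off-diagonal blocks together form a matrix of norm at most $8\omega(2K+2)=1/4$. The diagonal blocks have smallest eigenvalue $1/2$, so $S$ is positive definite.

The columns of $P_j$ are multiples of the vectors $u_{jk}$, so the largest tetrad ratio for block $j$ is $\max_{k,k'}\gamma_{jk}/\gamma_{jk'}$. For small $\eps$ we have $[2/3,4/3]\subset[1/t_i,t_i]$, and this maximum equals $t_i^2$. Hence $T(S)=t_*^2+O(\eps^2)<T_0$.

From here on we allow the perturbations described in the statement, which multiply entries by factors between $e^{-1/M}$ and $e^{1/M}$. They multiply $T(S)$ by at most $e^{4/M}$.

\medskip\noindent\emph{Step 2: one number for each block.}
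For positive $w_j$ let $y_j=M^{-2}w_{j1}/w_{j2}$. Call $w_j$ \emph{regular} if it is within Hilbert distance $3/M$ of $(y,M^{-2}{\bf 1}^T)^T$ for some $y\in[1/4,4]$.

For any positive state, $g_j$ equals $\sum_{k\sim j}\pi_{jk}u_{jk}$ up to entrywise factors between $e^{-1/M}$ and $e^{1/M}$, where
\begin{equation}\label{pi}
\pi_{jk}=r_{jk}^{q-1}\,\omega\,a_{jk}^{1/q}\,u_{kj}^Tw_k
=\omega^qa_{jk}(u_{jk}^Tw_j)^{q-1}(u_{kj}^Tw_k)^q\{1+O(M^{-1})\}.
\end{equation}
That sum is proportional to $(y,M^{-2}{\bf 1}^T)^T$ with
\begin{equation}\label{ynew}
y=\frac{\sum_k\pi_{jk}}{\sum_k\pi_{jk}\gamma_{jk}}\in[1/4,4].
\end{equation}
So every block is regular once it has been updated, and all blocks of an $\eps^4$-solution are regular.

The composite with weights $(y,M^{-2}{\bf 1}^T)^T$ has variance
\[
\{y^2+M^{-1}+(y+M)^2\}/2=(M^2/2)\{1+O(M^{-1})\},
\]
and the inner product of these weights with $u_{jk}$ is $y+\gamma_{jk}/M$. All the sums involved have positive terms, so entrywise errors $1+O(M^{-1})$ carry through them unchanged. A regular normalized $w_j$ therefore satisfies $u_{jk}^Tw_j=\sqrt2M^{-1}y_j\{1+O(M^{-1})\}$. By (\ref{pi}) and (\ref{ynew}), when all blocks are regular an update gives
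\begin{equation}\label{ratio}
y_j^{\rm new}=\frac{\sum_{k\sim j}a_{jk}\,y_k^q}{\sum_{k\sim j}a_{jk}\gamma_{jk}\,y_k^q}\,\{1+O(\eps^4)\}.
\end{equation}
At an $\eps^4$-solution the same formula holds with $y_j^{\rm new}=y_j$.

\medskip\noindent\emph{Step 3: the update of one side.}
On each side write $y_{i,\sigma}=\exp(\mu_i+\sigma x_i)$ and $z=x/\eps$. This defines $\zl$ and $\zr$. In what follows, quantities marked ``new'' belong to the side being updated and all others to the opposite side. Put $Y_{i,\sigma}=y_{i,\sigma}^q$ and
\[
B_\sigma=t_iY_{i,\sigma}+Y_{i,-\sigma},\qquad
G=\sum_l(Y_{l,+}+Y_{l,-}),\qquad
H=\sum_l\frac{A_{il}}{3K}(Y_{l,+}-Y_{l,-}),
\]
where the sums run over the units linked to $i$. Then (\ref{ratio}) reads
\[
y_{i,\sigma}^{\rm new}=e^{\sigma\eps hc_i}\,\frac{B_\sigma+\eta G}{B_{-\sigma}+\eta(G-\sigma H)}\,\{1+O(\eps^4)\}.
\]
By regularity, $G$ and $H$ are bounded and $B_\pm$ are bounded above and away from zero. By (\ref{ident}), $\log(B_+/B_-)=2F_{\tau_i}(qx_i)$. Take logarithms and expand to first order in $\eta=O(\eps^2)$. For all regular states, and a constant $C_0$ depending only on $K$, this gives
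\begin{align}
|\mu_i^{\rm new}|&\le C_0\eps^2,\label{common}\\
x_i^{\rm new}&=2F_{\tau_i}(qx_i)+\eps hc_i+\eta W_i+O(\eps^4),\label{global}
\end{align}
where
\[
W_i=G\Big(\frac1{B_+}-\frac1{B_-}\Big)+\frac H2\Big(\frac1{B_+}+\frac1{B_-}\Big).
\]
Both $B_+-B_-$ and $H$ are $O(\|x\|_\infty)$, and hence so is $W_i$.

Now suppose in addition that $x=O(\eps)$ and $\mu=O(\eps^2)$. Then $Y_{l,\sigma}=1+\sigma qx_l+O(\eps^2)$ and $G=2\nu_i+O(\eps^2)$. Since $2q(t_*-1)/(t_*+1)=1$,
\[
\frac1{B_+}-\frac1{B_-}=-\frac{x_i}{t_*+1}+O(\eps^2),\qquad
\frac1{B_+}+\frac1{B_-}=\frac2{t_*+1}+O(\eps^2).
\]
Substituting the value of $\eta$, we obtain
\[
\eta W_i=-\frac{3K\nu_i}{q}\,hx_i+h\sum_{l\ne i}A_{il}x_l+O(\eps^4).
\]
By (\ref{taylor}) and the definition of $\tau_i$,
\[
2F_{\tau_i}(qx_i)=x_i+h\Big(A_{ii}+\frac{3K\nu_i}{q}\Big)x_i-\frac{4q^2-1}{12}\,x_i^3+O(\eps^5).
\]
The terms in $\nu_i$ cancel in (\ref{global}), and the cubic term equals $-\eps hz_i^3$. Dividing by $\eps$ shows that
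\begin{equation}\label{local}
z^{\rm new}=z+h\{V(z)+O(\eps)\}\qquad\text{whenever }z=O(1)\text{ and }\mu=O(\eps^2).
\end{equation}

\medskip\noindent\emph{Step 4: properties (i) and (ii).}
If block $j$ has equal weights, then $u_{jk}^Tw_j$ is proportional to $1+M\gamma_{jk}$. It thus equals $\gamma_{jk}\{1+O(M^{-1})\}$ times a constant common to all blocks. When a block is updated in the first sweep, its neighbors either all have equal weights or are all regular. In both cases (\ref{pi}) shows that the terms from linked units make up a fraction $O(\eps^2)$ of each sum in (\ref{ynew}).

Two terms remain, coming from the block's own unit. Up to factors $1+O(\eps^2)$, their relative sizes and their values of $\gamma_{jk}$ depend on $\sigma$ and $\sigma'$ only through $\sigma\sigma'$. This is immediate when the neighbors have equal weights, and it also holds when they are regular with $x=O(\eps^2)$. It follows, first for the left side and then for the right, that $x=O(\eps^2)$ after the first sweep.

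In the second sweep all blocks are regular, so (\ref{common}) and (\ref{global}) give $\mu=O(\eps^2)$ and $x=O(\eps^2)$ on both sides. This proves (i). The bound (\ref{common}) holds in all later sweeps, so (ii) follows from (\ref{local}).

\medskip\noindent\emph{Step 5: property (iii).}
At an $\eps^4$-solution, (\ref{common}) and (\ref{global}) hold on both sides with the new values equal to the current ones. Let $R$ be the largest $|x_i|$ on either side. By regularity $R\le\log5$. Since $F_{\tau_i}(x)-F_{\tau_*}(x)=O(\eps^2|x|)$, equation (\ref{global}) gives
\[
R-2F_{\tau_*}(qR)\le C_1(\eps^2R+\eps^3).
\]
The left side is positive for $R>0$, and by (\ref{taylor}) it is at least $c_1R^3$ on $[0,\log5]$ for some $c_1>0$. Hence $R=O(\eps)$, with a constant that does not depend on $N$.

We may now apply (\ref{local}) in both directions:
\[
\zr=\zl+h\{V(\zl)+O(\eps)\},\qquad\zl=\zr+h\{V(\zr)+O(\eps)\}.
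\]
The first equation gives $\zr-\zl=O(h)$, and so $V(\zr)=V(\zl)+O(h)$. Adding the two equations then gives $V(\zl)=O(\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}(a)]
Let $V^0(z)=(z_1-z_2-z_1^3,\ z_1+z_2-z_2^3)^T$ on $\real{2}$, and let $z^\perp=(-z_2,z_1)^T$. Then
\[
z^TV^0(z)\le\|z\|^2-\tfrac12\|z\|^4,\qquad
(z^\perp)^TV^0(z)=\|z\|^2+z_1z_2(z_1^2-z_2^2)\ge\|z\|^2-\tfrac14\|z\|^4 .
\]
The first quantity is negative for $\|z\|>\sqrt2$ and the second is positive for $0<\|z\|<2$. So $V^0$ vanishes only at the origin.

Choose $z^*\ne0$ with $\|z^*\|\le1/4$, and put $V=V^0-V^0(z^*)$. If $z^*$ is small enough, then $V$ is a cubic network with bound 1, it has no zero on $1/2\le\|z\|\le2$, and $z^TV(z)<0$ on $\|z\|=2$. For $\|z\|\le1/2$,
\[
(z-z^*)^TV(z)=\sum_i(z_i-z_i^*)^2\{1-z_i^2-z_iz_i^*-(z_i^*)^2\}\ge\tfrac14\|z-z^*\|^2 .
\]
Consider the compact region
\[
{\mathcal R}=\{z:\ \|z\|\le2,\ \|z-z^*\|\ge\|z^*\|/2\}.
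\]
It has the origin in its interior and contains no zero of $V$, and on both boundary circles $V$ points strictly into it.

Apply Proposition~\ref{prop:emul}. For small $\eps$ the step (\ref{euler}) maps ${\mathcal R}$ into itself: near either circle it moves away from that circle, and elsewhere it is too short to reach the boundary. By (i) and (ii), $\zl$ and $\zr$ lie in ${\mathcal R}$ after the second sweep and after all later ones.

An update of the right side from $\zl$, followed by an update of the left side from the result, changes $\zl$ by $2h\{V(\zl)+O(\eps)\}$. This takes one sweep in Wold's order and two in Lohm\"oller's. For small $\eps$ the change has norm at least $h\min_{\mathcal R}\|V\|>0$, so the weights do not converge. By the last part of Proposition~\ref{prop:emul}, the same is true for all correlation matrices close to $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}(b)]
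Take $N=1$ and $V(z)=z-z^3$, with $S$ unperturbed. Consider the states in which every $w_j$ is exactly proportional to $(y_j,M^{-2}{\bf 1}^T)^T$, and in which $1/2\le z\le2$ and $|\mu|\le C_0\eps^2$ on both sides. They form a set homeomorphic to a four-dimensional cube. Since $V(1/2)>0>V(2)$, equations (\ref{common}) and (\ref{local}) show that for small $\eps$ the simultaneous update maps this set into itself. By Brouwer's theorem it contains a solution. The same argument gives a second solution with $-2\le z\le-1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}(c)]
An instance of Pure-Circuit consists of nodes and gates, each node being an output of exactly one gate. The task is to assign each node a value $0$, $1$ or $\bot$ subject to the following rules.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output must be 1 if both inputs are 0, and must be 0 if at least one input is 1.
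\item A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs must equal it.
\end{itemize}
\citet{Deligkas2022} proved that this problem is PPAD-complete. We build a cubic network in which every $z$ with $\|V(z)\|_\infty\le.01$ yields a valid assignment.

Say that unit $i$ has input $s$ if $V_i(z)=s-z_i^3$. Every input used below is a signed sum of at most two coordinates plus a constant of absolute value at most 1. Hence $\|z\|_\infty^3\le2\|z\|_\infty+1.01$, and so $\|z\|_\infty<2$. Call a coordinate \emph{high} if it lies in $[.9,1.1]$ and \emph{low} if it lies in $[-1.1,-.9]$.

A \emph{buffer} is a unit whose input is a single coordinate. It preserves the properties of being high, of being low, and of lying in $[-1.1,1.1]$. Two buffers in series take $[-2,2]$ into $[-1.1,1.1]$. They take $[1/2,2]$ first into $[.78,1.27]$ and then to a high value, and symmetrically they take $[-2,-1/2]$ to a low value.

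A \emph{comparator} with input $s$ is a unit with that input followed by two buffers. Its output always lies in $[-1.1,1.1]$. Since $.19^{1/3}>1/2$, the output is high if $s\ge.2$ and low if $s\le-.2$.

Represent each node by the output of a comparator. Give the node the value 1 if that output is high, 0 if it is low, and $\bot$ otherwise. Pass the output through a binary tree of buffers, with one leaf for each use of the node as a gate input. All leaves lie in $[-1.1,1.1]$, and they are high or low whenever the node is. The gates are implemented as follows.
\begin{itemize}
\item For a NOR gate with input leaves $z'$ and $z''$, the output comparator has input $s=-z'-z''-1$. If both leaves are low then $s\ge.8$, and if one of them is high then $s\le-.8$.
\item For a PURIFY gate with input leaf $z'$, the two output comparators have inputs $z'+1/2$ and $z'-1/2$. At least one of these has absolute value $1/2$ or more. If $z'$ is high or low, both have the sign of $z'$ and absolute value at least $.4$.
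\end{itemize}
All the rules are therefore satisfied.

The network has size linear in that of the circuit, its coefficients lie in $\{0,\pm1/2,\pm1\}$, and it has bound $K=4$. Apply Proposition~\ref{prop:emul} with a fixed $\eps$ so small that (iii) gives $\|V(\zl)\|_\infty\le.005$, and put $\delta=\eps^4$. The block sizes and the numbers of neighbors are then bounded, and the entries of $S$ belong to a finite set that does not depend on the circuit.

Replace the irrational entries, symmetrically, by rational numbers within the permitted factors. They all lie in off-diagonal blocks, whose combined norm remains at most $e^{1/M}/4<1/2$, so $S$ is still positive definite. The instance can be written down in polynomial time. From any $\delta$-solution we can compute, in polynomial time, a rational approximation $z$ to $\zl$ with $\|V(z)\|_\infty\le.01$, and hence a solution of the Pure-Circuit instance.
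\end{proof}

\end{document}
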